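\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\up}[1]{\left\lceil#1\right\rceil_b}

\begin{document}

\title{Multilevel Token Passing for Decentralized Optimization and Reinforcement Learning:\\ Cycle Discrepancy in Place of Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passing a token along a fixed Hamiltonian cycle lets edge devices train a common model with one transmission per iteration. For smooth nonconvex losses, Lei \emph{et al.} stated an $O(1/K)+O(1/M)$ rate for a stochastic alternating direction method of multipliers (ADMM) of this type, with $K$ iterations and mini-batches of size $M$. The second term does not vanish with $K$. The first grows at least linearly with the number $N$ of agents, as do the best published $1/K$ rates for a fixed order. We propose a multilevel stochastic incremental (MSI) method on the same cycle and prove the rate $O((1+\Gamma)/K+1/\sqrt{MK})$. Here $\Gamma=O(N)$ is a discrepancy that measures how well the curvatures of consecutive agents cancel. A lower bound for zero-respecting methods matches this rate up to a factor $\log^2N$. For arbitrary smooth losses on $\R^m$, a cycle drawn at random once has $\Gamma=O(\sqrt{Nm\log K})$. For losses with summable approximation widths, we construct a cycle with $\Gamma=O(\log^3N)$ in any dimension. In decentralized reinforcement learning (RL), the noise term improves further to $(MK)^{-2/3}$.
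\end{abstract}

\section{Introduction}
\subsection{Background}
Devices in the Industrial Internet of Things often collect more data than their links can carry to a server. Learning must then take place at the edge, where $N$ agents with private losses $f_i:\R^m\to\R$ solve
\begin{equation}\label{eq:p1}
\min_{z\in\R^m}F(z),\qquad F=\frac1N\sum_{i=1}^Nf_i.
\end{equation}
Policy search in decentralized RL is a special case, in which $f_i$ is the expected discounted loss of agent $i$.

A token method activates one agent at a time. That agent updates the token from local samples and forwards it along a fixed cycle. An iteration is cheap, but a lap takes $N$ iterations. Scalability therefore depends on whether the method can make the progress of many gradient steps within one lap.

\subsection{Related Work}
Token methods based on ADMM include Walkman \cite{walkman} and incremental ADMM \cite{iadmm}. Primal methods along random walks are analyzed in \cite{even}. Our starting point is the adaptive stochastic incremental ADMM (asI-ADMM) of Lei \emph{et al.} \cite{lei}. Their Theorem~1 bounds the mean squared gradient of the augmented Lagrangian, assuming smooth coercive losses, bounded stochastic gradients and a bounded domain. Per agent, that bound is at best of order $N/K+1/M$ (see Remark~\ref{rem:compare}).

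Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the sample variance. One stochastic gradient step per lap already gives
\begin{equation}\label{eq:base}
\E\norm{\nabla F(\hat z)}^2=O\Big(\frac{NL\Delta}{K}+\sqrt{\frac{L\Delta\sigma^2}{MK}}\Big).
\end{equation}
Amplified SCAFFOLD has the same rate with participation period $N$ \cite{crawshaw}. For exact gradients, shuffled variance reduction also has the factor $N$ \cite{malinovsky,medyakov}. This factor is unavoidable when the losses are placed adversarially on a ring \cite{ludesa}. If \emph{every} $f_i-F$ is $H$-smooth, local steps reduce the number of full rounds from $L\Delta/\epsilon^2$ to $H\Delta/\epsilon^2$ \cite{murata,patel}, but each round still involves $N$ agents. If agents can be resampled freely and return exact gradients, SPIDER and PAGE replace $N$ by $\sqrt N$ \cite{spider,page}. This is optimal in high dimension \cite{peng}.

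Another line of work exploits the order of the components. Bounds on partial sums of gradients explain the benefit of quasi-Monte Carlo and herding orders \cite{lumeng,grab,koloskova}. In the nonconvex case, these analyses leave a $K^{-2/3}$ term even with exact gradients. For convex losses, \cite{huang} gives order-dependent rates with variance reduction, and \cite{shamir} treats a single shuffle for least squares. In RL, momentum methods need $O(\epsilon^{-3})$ trajectories, but use at least order $\epsilon^{-2}$ rounds in which all agents transmit \cite{mdpgt,fedrl}.

Several of our tools come from earlier work. The telescoping estimator is the nested variance reduction of Zhou, Xu and Gu \cite{snvrg}, who draw independent batches. Work is allocated among levels as in multilevel Monte Carlo \cite{giles}. Our covering argument is of the kind used in \cite{mei}. The designed cycle combines the rounding of Beck and Fiala \cite{beckfiala} with the reduction from ordering to balancing that underlies herding \cite{harvey,grab}.

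\subsection{Contributions}
We show that agents need not be similar to one another for a fixed cycle to be fast. It suffices that their differences in curvature cancel along the cycle.
\begin{itemize}
\item We propose MSI and prove \eqref{eq:base} with $NL$ replaced by $L+\min\{\Gamma,NL\}$, where $\Gamma$ is the discrepancy of the cycle (Theorem~\ref{thm:main}). Bounded gradients, coercivity and a bounded domain are not needed. We transfer the bound to the stationarity measure of \cite{lei} and give a nearly matching lower bound (Theorem~\ref{thm:lower}).
\item For arbitrary smooth losses, one random cycle, kept throughout the run, has $\Gamma=O(L\sqrt{Nm\log K})$ (Theorem~\ref{thm:random}). This improves \eqref{eq:base} whenever $m\log K=o(N)$.
\item We construct a cycle whose discrepancy is bounded by the sum of the approximation widths of the losses, times $O(\log^3N)$ (Theorem~\ref{thm:design}). For several natural families, the coefficient of $1/K$ is then polylogarithmic in $N$, below the $\sqrt N$ of SPIDER and PAGE.
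\item In decentralized RL, we obtain these communication bounds together with an $O(\epsilon^{-3})$ sampling term.
\end{itemize}
MSI keeps the communication pattern of \cite{lei}, but it is not an ADMM recursion. Its token carries logarithmically many vectors instead of two, and an agent draws two mini-batches per visit instead of one.

Section~\ref{sec:alg} gives the method and its analysis. Section~\ref{sec:rl} treats RL, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

We write $\norm\cdot$ for the Euclidean or operator norm, and $[h]$ for the Lipschitz constant of $\nabla h$. The latter is a seminorm that vanishes on affine functions. We put $h_i=f_i-F$, so that $\sum_ih_i=0$. Throughout, $N\ge2$, $\ell=\lceil\log_2N\rceil$, and the iteration budget satisfies $K\ge6N$.

\section{Problem Formulation and Multilevel Algorithm}\label{sec:alg}
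\subsection{The Learning Problem on a Cycle}
The consensus form of \eqref{eq:p1} has local copies $\Theta=(\theta_i)$, multipliers $\lambda=(\lambda_i)$ and the augmented Lagrangian
\begin{equation}\label{eq:lag}
\mc L_\rho(\Theta,\lambda,z)=\sum_{i=1}^N\Big(f_i(\theta_i)+\langle\lambda_i,z-\theta_i\rangle+\frac\rho2\norm{z-\theta_i}^2\Big).
\end{equation}
The token follows $1\to2\to\dots\to N\to1$. An \emph{iteration} is one visit followed by one transmission. We reserve the word \emph{step} for an update of $z$.

Let $G_i(x)$ be the average of $M$ fresh stochastic gradients of $f_i$ at $x$. We also use estimates $G_i(x,y)$ of $\nabla f_i(x)-\nabla f_i(y)$. The \emph{plain} estimate is $G_i(x)-G_i(y)$, with independent mini-batches. A \emph{coupled} estimate may be available as well (Assumption~\ref{as:coupled}).

An \emph{arc} of length $b$ consists of $b$ consecutive agents on the cycle, counted with multiplicity. We use the lengths
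\[
b_j=2^j\quad(0\le j<\ell),\qquad b_j=2^{j-\ell}N\quad(j\ge\ell).
\]
They satisfy $b_j<b_{j+1}\le2b_j$ and $2^{j-1}<b_j\le2^j$. Let $\up x$ be the smallest $b_j\ge x$. Then $\up x\le\max\{1,2x\}$.

Choose two of these lengths, $B\le\bar B$, and define $j_0\le j_1$ by $b_{j_0}=B$ and $b_{j_1}=\max\{N,\bar B\}$. For each level $j_0\le j\le j_1$, the token stores a past iterate $y_j$, with $y_{j_0}$ the current one. The method estimates each term of
\begin{equation}\label{eq:tele}
\nabla F(y_{j_0})=\nabla F(y_{j_1})+\sum_{j=j_0}^{j_1-1}\big(\nabla F(y_j)-\nabla F(y_{j+1})\big)
\end{equation}
on an arc of length $b_j$. Level $j$ is refreshed every $p_j$ steps. Short arcs are used often, but only for differences between nearby points. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Multilevel stochastic incremental method (MSI)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: $z^0$, lengths $B\le\bar B$, periods $p_{j_0},\dots,p_{j_1}$, number of steps $T$, radius $R$
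\STATE if $T=0$, \textbf{return} $\hat z=z^0$; otherwise draw $\hat t$ uniformly from $\{0,\dots,T-1\}$
\FOR{$t=0,\dots,T-1$}
\STATE if $\norm{z^t-z^0}>R$, \textbf{return} $\hat z=z^0$
\FOR{$j=j_1,j_1-1,\dots,j_0$ such that $p_j$ divides $t$}
\STATE set $y_j=z^t$ and $v_j=0$, and pass the token through the next $b_j$ agents
\STATE if $j=j_1$, each visited agent $i$ adds $G_i(y_j)/b_j$ to $v_j$
\STATE if $j<j_1$, it adds $G_i(y_j,y_{j+1})/b_j$, using the coupled estimate if $b_j<\bar B$ and the plain one otherwise
\ENDFOR
\STATE set $\mu^t=\sum_{j=j_0}^{j_1}v_j$ and $z^{t+1}=z^t-\mu^t/(2L)$
\ENDFOR
\STATE \textbf{return} $\hat z=z^{\hat t}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
When $\bar B=B$, only plain estimates are used and the token has $O(\log(2+N/B))$ vectors. In general it has $O(\log K)$ vectors. The analysis uses only the lengths of the arcs. Hence, if the token may turn back, all arcs can start at agent~$1$, which then stores the pairs $(y_j,v_j)$. The token then needs three vectors, and the number of transmissions at most doubles.
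\end{remark}

\subsection{Convergence Analysis}
\begin{assumption}\label{as:cycle}
The communication graph contains the cycle $1\to\dots\to N\to1$.
\end{assumption}
The cube of a connected graph with at least three vertices is Hamiltonian \cite{karaganis}. Any connected graph can therefore be used, at three transmissions per iteration.

\begin{assumption}\label{as:smooth}
For some $L,\Delta>0$, we have $[F]\le L$ and $F(z^0)-\inf F\le\Delta$.
\end{assumption}
This implies $\norm{\nabla F(z^0)}^2\le2L\Delta$.

\begin{assumption}\label{as:noise}
Given the past, each stochastic gradient of $f_i$ is unbiased and has variance at most $\sigma^2$.
\end{assumption}
The next assumption is optional.
\begin{assumption}\label{as:coupled}
From $M$ fresh samples, agent $i$ can form a coupled estimate $G_i(x,y)$ with conditional mean $\nabla f_i(x)-\nabla f_i(y)$ and conditional variance at most $\bar L^2\norm{x-y}^2/M$, where $\bar L>0$.
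\end{assumption}

Fix the radius $R=K\sqrt{\Delta/L}$ and the resolution $r=\sqrt{\Delta/(LK)}$. Let $\mc X$ be the closed ball of radius $R$ around $z^0$.

\begin{definition}\label{def:profile}
A \emph{profile} of the cycle is a sequence of positive numbers $D_0,\dots,D_{\ell-1}$ with $D_{j+1}\le2D_j$ such that, for every arc $I$ of length $2^j$, $j<\ell$, and all $x,y\in\mc X$,
\begin{equation}\label{eq:profile}
\Big\lVert\sum_{i\in I}\big(\nabla h_i(x)-\nabla h_i(y)\big)\Big\rVert\le D_j(\norm{x-y}+r).
\end{equation}
Its \emph{discrepancy} is $\Gamma=\big(\sum_{j<\ell}\sqrt{D_j}\big)^2$. We put $\Gamma_0=\min\{\Gamma,NL\}$.
\end{definition}
Condition \eqref{eq:profile} holds if $[\sum_{i\in I}h_i]\le D_j$, which is a bound on partial sums of centered Hessians. If all $[h_i]\le H$, every cycle has the profile $D_j=2^jH$, for which $\Gamma\le12NH$. If every $f_i$ is $L$-smooth, one can take $H=2L$. We set $D_j=0$ for $j\ge\ell$. Then \eqref{eq:profile} also holds for arcs of length $b_j$ with $j\ge\ell$, since these are whole laps.

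We now fix the remaining parameters. For $j_0\le j<j_1$, let
\[
A_j=D_j+\bar L\sqrt{b_j/M}\;\mathbf 1\{b_j<\bar B\},\qquad S=\sum_{j=j_0}^{j_1-1}\sqrt{A_j}.
\]
Each $A_j$ is positive, because $b_j<\max\{N,\bar B\}$. Set $T=\lfloor K/(6B)\rfloor$, $p_{j_0}=1$, and
\begin{equation}\label{eq:period}
p_{j+1}=\text{the largest power of two not exceeding }\frac{2b_jS}{B\sqrt{A_j}}.
\end{equation}
In the next three lemmas, Assumptions \ref{as:cycle}--\ref{as:noise} hold, Assumption~\ref{as:coupled} holds if $\bar B>B$, and
\begin{equation}\label{eq:cond}
S^2\le LB/4,\qquad \bar B\le\max\{B,K/6\}.
\end{equation}

\begin{lemma}\label{lem:cost}
For $j_0\le j<j_1$, we have $p_{j+1}\ge2$, and $p_j$ divides $p_{j+1}$. Algorithm~\ref{alg} uses at most $K$ iterations. These claims do not require \eqref{eq:profile}.
\end{lemma}

Let $\tau$ be the first $t<T$ with $z^t\notin\mc X$, and let $\tau=T$ if there is none. For $0\le t<\tau$, put $u^t=\norm{\mu^t}$ and $e^t=\mu^t-\nabla F(z^t)$. Both are zero for all other integers $t$. For a random sequence $X$, write $\norm X_T=(\E\sum_{t=0}^{T-1}\norm{X^t}^2)^{1/2}$.

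\begin{lemma}\label{lem:error}
The estimation error satisfies
\[
\norm e_T\le\frac14\norm u_T+\frac{Lr}4\sqrt T+\sqrt{\frac{6T\sigma^2}{M\bar B}}.
\]
\end{lemma}

\begin{lemma}\label{lem:descent}
The output satisfies
\[
\E\norm{\nabla F(\hat z)}^2\le\frac{60BL\Delta}K+\frac{12\sigma^2}{M\bar B}.
\]
\end{lemma}
\begin{IEEEproof}[Proof of Lemmas \ref{lem:cost}--\ref{lem:descent}]
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

Choosing $B$ and $\bar B$ gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cycle}--\ref{as:noise} hold, and let the cycle have a profile with discrepancy $\Gamma$. For every $M\ge1$ and $K\ge6N$, Algorithm~\ref{alg} can be tuned to use at most $K$ iterations and to satisfy the following bounds.
\begin{itemize}
\item[(i)] With plain estimates only,
\begin{equation}\label{eq:main1}
\E\norm{\nabla F(\hat z)}^2\le\frac{(60L+480\Gamma_0)\Delta}K+132\sqrt{\frac{L\Delta\sigma^2}{MK}}.
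\end{equation}
\item[(ii)] If Assumption~\ref{as:coupled} also holds, then for a universal constant $C$,
\begin{equation}\label{eq:main2}
\E\norm{\nabla F(\hat z)}^2\le C\left(\frac{(L+\Gamma_0)\Delta}K+\Big(\frac{\bar L\Delta\sigma}{MK}\Big)^{2/3}+\frac{\sigma^2}{MK}\right).
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The same guarantee holds for the stationarity measure of \cite{lei}, up to the cost of estimating $N$ multipliers.

\begin{corollary}\label{cor:lag}
After at most $K$ further iterations, the agents hold $(\hat\Theta,\hat\lambda,\hat z)$ such that, for every $\rho>0$,
\[
\frac1N\E\norm{\nabla\mc L_\rho(\hat\Theta,\hat\lambda,\hat z)}^2\le\E\norm{\nabla F(\hat z)}^2+\frac{2N\sigma^2}{MK}.
\]
\end{corollary}
\begin{IEEEproof}
During $\lfloor K/N\rfloor-1\ge K/(2N)$ laps, agent $i$ averages its estimates $G_i(\hat z)$ into $a_i=\nabla f_i(\hat z)+\varepsilon_i$. The token accumulates the mean $\bar a$ of the $a_i$. One more lap sets $\hat\theta_i=\hat z$ and $\hat\lambda_i=a_i-\bar a$.

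The derivatives of \eqref{eq:lag} in $\lambda$ and $z$ then vanish. The derivative in $\theta_i$ is $\nabla F(\hat z)-(\varepsilon_i-\bar\varepsilon)$, where $\bar\varepsilon$ is the mean of the $\varepsilon_i$. Hence $\norm{\nabla\mc L_\rho}^2\le N\norm{\nabla F(\hat z)}^2+\sum_i\norm{\varepsilon_i}^2$. Finally, $\E\norm{\varepsilon_i}^2\le2N\sigma^2/(MK)$.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
In the notation of \cite{lei}, Theorem~1 there bounds $\E\norm{\nabla\mc L_\rho}^2$ at a random iterate by $\frac\varepsilon\kappa\big(\frac{\mc V^0-\mc V^*}K+\frac{\iota^2+\sigma^2}M\big)$. The constants satisfy $\varepsilon\ge10\rho^2N^2$, $\kappa\le N\rho/2$ and $\rho\ge1$, so $\varepsilon/\kappa\ge20N$. The gap $\mc V^0-\mc V^*$ refers to a sum of $N$ losses. With $L,\Delta,\sigma$ fixed, the bound per agent is thus at best of order $N/K+1/M$. Corollary~\ref{cor:lag} gives
\[
O\Big(\frac{1+\Gamma_0}K+\frac1{\sqrt{MK}}+\frac N{MK}\Big).
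\]
This is never of larger order, and it tends to zero even for $M=1$. We use the statement of \cite{lei} only as a benchmark.
\end{remark}

The profile need not be known in advance.

\begin{corollary}\label{cor:adapt}
Let Assumptions \ref{as:cycle}--\ref{as:noise} hold and let $K\ge12N(\ell+1)$. There is a $K$-iteration method that is not given a profile and satisfies, for every profile of the cycle,
\[
\E\norm{\nabla F(\hat z)}^2=O\Big(\frac{\ell^3(L+\max_jD_j)\Delta}K+\sqrt{\frac{\ell L\Delta\sigma^2}{MK}}+\frac{\ell^2\sigma^2}{MK}\Big).
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

For the lower bound, consider methods that start at $z^0=0$, follow the cycle and evaluate at most two mini-batches per visit. Such a method is \emph{zero-respecting} if its query points and output are supported on coordinates where some earlier stochastic gradient was nonzero. Algorithm~\ref{alg} with plain estimates is in this class.

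\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $D_0,\dots,D_{\ell-1}>0$ satisfy $D_{j+1}\le2D_j$. For every zero-respecting method, there is an instance of sufficiently large dimension that has $L$-smooth losses, satisfies Assumptions \ref{as:cycle}--\ref{as:noise}, admits this profile, and forces
\[
\E\norm{\nabla F(\hat z)}^2\ge c\left(\frac{(L+\min\{D_{\ell-1},NL\})\Delta}K+\min\Big\{L\Delta,\sqrt{\frac{L\Delta\sigma^2}{MK}}\Big\}\right).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}, which adapts the chain splitting of \cite{ludesa,patel}.
\end{IEEEproof}

\begin{remark}
A nondecreasing profile has $D_{\ell-1}\le\Gamma\le\ell^2D_{\ell-1}$. For such profiles, \eqref{eq:main1} is optimal up to $O(\ell^2)$ whenever it improves on the trivial bound $2L\Delta$. If $D_j$ is proportional to $2^{aj}$ for a fixed $a\in(0,1]$, then $\Gamma=O(D_{\ell-1})$ and the gap is a constant.
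\end{remark}

\subsection{Random and Designed Cycles}
We next show that $\Gamma$ is often much smaller than $NL$. The first result needs no structure beyond smoothness.

\begin{theorem}\label{thm:random}
Let Assumptions \ref{as:smooth} and \ref{as:noise} hold, and let $[h_i]\le H$ for all $i$, where $H>0$. Place the agents on the cycle by one uniformly random permutation. With probability at least $1-K^{-3m}$, the numbers $D_j=6H\sqrt{10\cdot2^jm\ln K}$ form a profile. Their discrepancy satisfies
\begin{equation}\label{eq:random}
\Gamma\le760H\sqrt{Nm\ln K}.
\end{equation}
The bounds of Theorem~\ref{thm:main} hold in expectation over the permutation and the samples, with this $\Gamma$ and an additional term $2L\Delta/K$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:random}.
\end{IEEEproof}

\begin{remark}\label{rem:iid}
For $L$-smooth losses and exact gradients, Theorem~\ref{thm:random} gives the shuffle-once complexity $\tilde O(N+\sqrt{Nm}\,L\Delta/\epsilon^2)$ for $\E\norm{\nabla F(\hat z)}^2\le\epsilon^2$. The bound in \cite{malinovsky,medyakov} is $O(NL\Delta/\epsilon^2)$. If the agents' losses are independent and identically distributed, then their order is uniform given the unordered family. The theorem therefore applies to any prescribed cycle, including a ring network, provided its assumptions hold almost surely.
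\end{remark}

If the order can be chosen, the discrepancy can be far below $\sqrt N$. Any order is realizable in a complete graph. In a general graph, an iteration then costs at most as many transmissions as the diameter.

\begin{theorem}\label{thm:design}
Let $w_0\ge w_1\ge\dots\ge w_{N-1}\ge0$, with $w_0>0$. Suppose that for each $0\le n<N$ there are functions $\phi_{n,1},\dots,\phi_{n,n}$ and vectors $c_{n,i}\in\R^n$ such that
\begin{equation}\label{eq:width}
\Big[h_i-\sum_{k=1}^nc_{n,i,k}\,\phi_{n,k}\Big]\le w_n\qquad\text{for all }i.
\end{equation}
Put $W=\sum_{n<N}w_n$. From the vectors $c_{n,i}$ alone, one can compute a cycle with the constant profile $D_j=24\ell W$. Thus $\Gamma=24\ell^3W$ for every $K$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:design}.
\end{IEEEproof}

The best constants $w_n$ are the Kolmogorov widths of $\{h_i\}$ in the seminorm $[\cdot]$. If $[h_i]\le H$ and the $h_i$ span a space of dimension $d$ modulo affine functions, then one can take $W\le dH$.

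\section{Decentralized RL with Multilevel Token Passing}\label{sec:rl}
\subsection{Decentralized RL}
Agent $i$ faces a Markov decision process $(\mc S,\mc A,\mc P_i,\beta_i,\alpha,g_i)$. Here $\mc A$ is a finite action set, $\mc P_i$ the transition kernel, $\beta_i$ the initial distribution, $\alpha\in(0,1)$ the discount factor and $g_i$ the loss. All agents use a policy $\pi_\theta$ with $\theta\in\R^m$, and
\[
f_i(\theta)=J_i(\theta)=\E_\theta\sum_{t\ge0}\alpha^tg_i(s_t,a_t).
\]
This covers the parallel setting of \cite{lei}, and also the collaborative setting when $\mc A$ is the joint action set.

\begin{assumption}\label{as:loss}
For all $i,s,a$, we have $0\le g_i(s,a)\le\bar g$.
\end{assumption}
\begin{assumption}\label{as:policy}
The function $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$. Its gradient has norm at most $c_1$, and its Hessian has operator norm at most $c_2$.
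\end{assumption}
These are the RL assumptions of \cite{lei}, except that the Hessian bound there is entrywise. An entrywise bound implies ours at the cost of a factor $m$ in $c_2$.

\subsection{Policy Gradient Estimates}
We use REINFORCE \cite{williams} with a random horizon \cite{zhang}, which avoids truncation bias. Draw $n\ge1$ with probability $(1-\alpha)\alpha^{n-1}$ and run $\pi_\theta$ for $n$ actions. Put
\[
Y=\frac{g_i(s_{n-1},a_{n-1})}{1-\alpha},\qquad\psi(\theta)=\sum_{t<n}\log\pi_\theta(a_t|s_t).
\]
A stochastic gradient is $Y\nabla\psi(\theta)$. For differences, we use the Hessian-aided estimate of \cite{hapg}. Draw $\theta$ uniformly on the segment from $y$ to $x$, sample a trajectory under $\pi_\theta$, and compute
\begin{equation}\label{eq:hapg}
Y\big(\nabla\psi(\theta)\nabla\psi(\theta)^\top+\nabla^2\psi(\theta)\big)(x-y).
\end{equation}
The coupled estimate $G_i(x,y)$ averages $M$ independent copies of \eqref{eq:hapg}.

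\subsection{MSI for Decentralized RL and Convergence Analysis}
\begin{lemma}\label{lem:rl}
Under Assumptions \ref{as:loss} and \ref{as:policy}, every $J_i$ is $L$-smooth and Assumptions \ref{as:smooth}--\ref{as:coupled} hold, with
\[
\Delta=\frac{\bar g}{1-\alpha},\qquad L=\frac{2\bar g(c_1^2+c_2)}{(1-\alpha)^3},\qquad\sigma^2=\frac{2\bar g^2c_1^2}{(1-\alpha)^4},\qquad\bar L^2=6L^2.
\]
\end{lemma}
\begin{IEEEproof}
We have $J_i=\E_\theta Y$ and $0\le Y\le\Delta$. Given $n$, the trajectory has density $e^{\psi(\theta)}$ with respect to a finite measure that does not depend on $\theta$. Moreover,
\[
\norm{\nabla\psi}\le nc_1,\qquad\norm{\nabla\psi\nabla\psi^\top+\nabla^2\psi}\le n^2(c_1^2+c_2),
\]
and $\E n^k\le\E[n(n+1)\cdots(n+k-1)]=k!/(1-\alpha)^k$. These bounds justify differentiating twice under the integral and the sum over $n$. We obtain
\[
\nabla J_i=\E_\theta[Y\nabla\psi],\qquad\nabla^2J_i=\E_\theta[Y(\nabla\psi\nabla\psi^\top+\nabla^2\psi)].
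\]
Integrating along the segment shows that \eqref{eq:hapg} has mean $\nabla J_i(x)-\nabla J_i(y)$. The moment bound with $k=2$ gives $L$ and $\sigma^2$, and with $k=4$ it gives $\bar L^2$.
\end{IEEEproof}

\begin{corollary}\label{cor:rl}
Under Assumptions \ref{as:loss} and \ref{as:policy}, Algorithm~\ref{alg} achieves
\[
\E\Big\lVert\frac1N\sum_i\nabla J_i(\hat z)\Big\rVert^2=O\Big(\frac\gamma K+\frac1{(MK)^{2/3}}\Big),
\]
with a constant that depends only on $\bar g,\alpha,c_1,c_2$, in each of these cases:
\begin{itemize}
\item[(a)] $\gamma=N$, for every cycle.
\item[(b)] $\gamma=\sqrt{Nm\ln K}$, for a random cycle, or for any cycle if the agents' processes are independent and identically distributed.
\item[(c)] $\gamma=d\ell^3$, for a designed cycle, if $\mc S$ is finite and the agents share a kernel. Here $d\le|\mc S|^2|\mc A|$ is the dimension of the span of the arrays $\big(\beta_i(s_0)g_i(s,a)\big)_{s_0,s,a}$. The cycle is computed from these arrays, without knowledge of the kernel.
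\end{itemize}
\end{corollary}
\begin{IEEEproof}
Apply Lemma~\ref{lem:rl} and Theorem~\ref{thm:main}(ii). Case (a) uses $\Gamma_0\le NL$. Case (b) uses Theorem~\ref{thm:random} with $H=2L$ and Remark~\ref{rem:iid}. In case (c),
\[
J_i(\theta)=\sum_{s_0,s,a}\beta_i(s_0)g_i(s,a)\sum_{t\ge0}\alpha^t\,\mathbb P_\theta(s_t=s,a_t=a\mid s_0).
\]
Thus $J_i$ is the image of its array under a linear map common to all agents. Theorem~\ref{thm:design} applies with $W\le2dL$.
\end{IEEEproof}

In case (c), accuracy $\epsilon^2$ takes $K=O(N+d\epsilon^{-2}\log^3N)$ iterations. With $M=\lceil\epsilon^{-3}/K\rceil$, it takes $O(K+\epsilon^{-3})$ trajectories. The guarantees in \cite{mdpgt,fedrl} require at least order $N\epsilon^{-2}$ transmissions.

\section{Examples}\label{sec:ex}
The examples below are analytical, and we report no simulations. All local losses are $L$-smooth.

\subsection{Decentralized Regression and Classification}
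Suppose that $f_i$ is a least squares loss plus a common nonconvex regularizer. Then $h_i$ is quadratic, so $d\le m(m+1)/2$. A cycle computed from the local covariance matrices has $\Gamma=O(Lm^2\log^3N)$.

Next suppose that agents differ only in their proportions $q_{i,k}$ of $d$ classes. Then $f_i=\sum_{k\le d}q_{i,k}\phi_k$, where $\phi_k$ is the unknown expected loss on class $k$. A cycle computed from the proportions has $\Gamma=O(Ld\log^3N)$, whatever the model and its dimension.

The order can determine the complexity. The two-group instance in Appendix~\ref{app:lower} has $d=1$. With the groups placed consecutively, it forces an error $\Omega(NL\Delta/K)$. After reordering the same losses, MSI attains $O(L\Delta\log^3N/K)$.

\subsection{Agents with Smooth Descriptors}
Let $f_i=f(\cdot\,;x_i)$, where $x_i\in[0,1]^q$ is a known descriptor, such as a location or a task arrival rate. Suppose that $f$ is $C^{s+1}$, and that its derivatives in the descriptor of order at most $s$ are $L$-smooth in $\theta$.

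Divide $[0,1]^q$ into $k^q$ equal cubes and expand $f$ to degree $s-1$ around each center. The Taylor coefficients and $F$ form $O(k^q)$ functions, and the remainder has seminorm $O(Lk^{-s})$. Hence \eqref{eq:width} holds with $w_n=O(L(n+1)^{-s/q})$, where the constants depend on $q$ and $s$. For $s>q$, we obtain $\Gamma=O(L\log^3N)$. For $q/2<s<q$, we obtain $\Gamma=O(LN^{1-s/q}\log^3N)=o(L\sqrt N)$. In both cases the cycle depends only on the descriptors.

\subsection{Losses for Which Random Order Is Nearly Best}
Without further structure, no cycle improves \eqref{eq:random} by more than $O(\sqrt{\ln K})$. Let $m-1$ and $n\ge2$ be powers of two, and let $N=(m-1)n$. Take an $n\times n$ Hadamard matrix $Q$ and a fixed smooth bump $\chi$, supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Put $z^0=0$ and $s=\sqrt{\Delta/L}$. For $1\le k<m$ and $1\le a\le n$, define
\[
f_{k,a}(x)=c\Delta\sin(x_m/s)\sum_{q=1}^nQ_{q,a}\big(\chi(x_k/s-q)-\chi(x_k/s+q)\big).
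\]
For a small universal $c$, these losses are $L$-smooth and the gap is at most $\Delta$.

Let $I$ be any set of $N/2$ agents, and let $\varsigma$ equal $1$ on $I$ and $-1$ elsewhere. Then $\sum_{i\in I}h_i=\frac12\sum_i\varsigma_if_i$. For each $k$, we have $\norm{Q\varsigma_{k,\cdot}}^2=n^2$, so some row $q$ satisfies $|(Q\varsigma_{k,\cdot})_q|\ge\sqrt n$. Set $x_k=y_k=\pm qs$ with the sign of this entry, and set $x_m=0$, $y_m=\pi s$.

Both points lie in $\mc X$, and $\norm{x-y}+r\le(\pi+1)s$. The last coordinate of the sum in \eqref{eq:profile} is at least $cLs(m-1)\sqrt n$. Every profile of every cycle therefore has $\Gamma\ge D_{\ell-1}=\Omega(L\sqrt{Nm})$.

\section{Conclusions}\label{sec:end}
For token passing on a fixed cycle, a discrepancy of the local curvatures can replace the network size in the convergence rate, and no error floor remains at a fixed batch size. The coefficient of $1/K$ falls from $N$ to $\sqrt{Nm\log K}$ for a random cycle, and to $\log^3N$ for a designed cycle when the widths are summable. For adversarial orders in high dimension, Theorem~\ref{thm:lower} shows that the factor $N$ remains necessary for zero-respecting methods.

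Two questions remain open. Our upper and lower bounds differ by $\log^2N$ for flat profiles. Also, we have shown that $\sqrt m$ is necessary in the discrepancy bound, but not that every algorithm must pay this factor on a random cycle.

\appendices
\section{Proofs of Lemmas \ref{lem:cost}--\ref{lem:descent}}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:cost}}
Since $b_j\ge B$ and $S\ge\sqrt{A_j}$, the ratio in \eqref{eq:period} is at least $2$. Both $D_j/b_j$ and $\mathbf 1\{b_j<\bar B\}/\sqrt{b_j}$ are nonincreasing, so $A_j/b_j$ is nonincreasing. Hence $b_j/\sqrt{A_j}$ is nondecreasing. The periods are thus nondecreasing powers of two, and each divides the next.

If $T=0$, no iteration is used. Otherwise $B\le K/6$, so $b_{j_1}\le K/6$ by \eqref{eq:cond} and $K\ge6N$. Level $j_0$ costs at most $BT$ iterations. Level $j+1$ is refreshed at most $1+T/p_{j+1}$ times, and $p_{j+1}>b_jS/(B\sqrt{A_j})$. Since $b_{j+1}\le2b_j$, its cost is at most $b_{j+1}+2BT\sqrt{A_j}/S$. Also,
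\[
\sum_{j\le j_1}b_j<2N+(2b_{j_1}-N)\le3b_{j_1}.
\]
The total cost is at most $3BT+3b_{j_1}\le K$.

\subsection{Proof of Lemma \ref{lem:error}}
Fix $0\le t<T$ and put $t_j=p_j\lfloor t/p_j\rfloor$. By Lemma~\ref{lem:cost}, $t_{j_1}\le\dots\le t_{j_0}=t$, and level $j$ is refreshed whenever level $j+1$ is. Thus, for $j<j_1$, the vector $v_j$ computed at step $t_j$ uses the points $z^{t_j}$ and $z^{t_{j+1}}$.

If $t_j<\tau$, let $\xi_j^t$ be this $v_j$ minus its conditional mean given the history before its arc. For $j<j_1$, also let $d_j^t=\norm{z^{t_j}-z^{t_{j+1}}}$. If $t_j\ge\tau$, set both to zero.

For $t<\tau$, all these points lie in $\mc X$. The top level uses whole laps, so its conditional mean is $\nabla F(z^{t_{j_1}})$. By \eqref{eq:tele} and \eqref{eq:profile},
\begin{equation}\label{eq:e1}
\norm{e^t}\le\sum_{j=j_0}^{j_1-1}\frac{D_j}{b_j}(d_j^t+r)+\Big\lVert\sum_{j=j_0}^{j_1}\xi_j^t\Big\rVert.
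\end{equation}
This also holds for $t\ge\tau$, where $e^t=0$. Because \eqref{eq:profile} is uniform over $\mc X$, the iterates may depend on the order of the agents.

The vectors $\xi_{j_1}^t,\dots,\xi_{j_0}^t$ are generated in this order, on disjoint deterministic ranges of iterations. The event $t_j<\tau$ is decided before $\xi_j^t$ is sampled. These vectors are therefore martingale differences, and hence orthogonal in mean square. Their second moments satisfy
\[
\E\norm{\xi_j^t}^2\le
\begin{cases}
\bar L^2\,\E(d_j^t)^2/(Mb_j),&b_j<\bar B,\\
2\sigma^2/(Mb_j),&b_j\ge\bar B.
\end{cases}
\]
We have $\sum_{b_j\ge\bar B}1/b_j\le3/\bar B$. Indeed, the infinite sum is $2/\bar B$ if $\bar B\ge N$. Otherwise it is $2/\bar B-2^{1-\ell}+2/N\le2/\bar B+2^{1-\ell}\le3/\bar B$. Summing over $t$ and taking square roots gives
\begin{equation}\label{eq:e2}
\Big\lVert\sum_j\xi_j\Big\rVert_T\le\sqrt{\frac{6T\sigma^2}{M\bar B}}+\sum_{j\ge j_0:\,b_j<\bar B}\frac{\bar L}{\sqrt{Mb_j}}\norm{d_j}_T.
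\end{equation}

Since $t-p_{j+1}<t_{j+1}\le t_j\le t$, we have $d_j^t\le\frac1{2L}\sum_{k=1}^{p_{j+1}}u^{t-k}$. Minkowski's inequality gives $\norm{d_j}_T\le p_{j+1}\norm u_T/(2L)$. Combining this with \eqref{eq:e1} and \eqref{eq:e2},
\[
\norm e_T\le\frac{\norm u_T}{2L}\sum_{j=j_0}^{j_1-1}\frac{A_jp_{j+1}}{b_j}+r\sqrt T\sum_{j=j_0}^{j_1-1}\frac{A_j}{b_j}+\sqrt{\frac{6T\sigma^2}{M\bar B}}.
\]
By \eqref{eq:period} and \eqref{eq:cond}, the first sum is at most $2S^2/B\le L/2$. Since $p_{j+1}\ge2$, the second is at most $L/4$. This proves the lemma.

\subsection{Proof of Lemma \ref{lem:descent}}
If $T=0$, then $K<6B$ and $\norm{\nabla F(z^0)}^2\le2L\Delta\le12BL\Delta/K$. Let $T\ge1$, so that $K/(12B)\le T\le K/6$. Before stopping, the iterates are bounded and the estimates have bounded second moments. Hence $U=\norm u_T$ is finite.

For $t<\tau$, smoothness gives
\begin{align*}
F(z^{t+1})&\le F(z^t)-\frac1{2L}\langle\nabla F(z^t),\mu^t\rangle+\frac1{8L}\norm{\mu^t}^2\\
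&=F(z^t)-\frac1{4L}\Big(\norm{\nabla F(z^t)}^2+\frac12\norm{\mu^t}^2-\norm{e^t}^2\Big).
\end{align*}
Put $V=\E\sum_{t<\tau}\norm{\nabla F(z^t)}^2$. Summing over $t<\tau$ yields $V+U^2/2\le4L\Delta+\norm e_T^2$. By Lemma~\ref{lem:error} and $(a+b+c)^2\le4a^2+4b^2+2c^2$,
\[
\norm e_T^2\le\frac{U^2}4+\frac{TL^2r^2}4+\frac{12T\sigma^2}{M\bar B}.
\]
Since $TL^2r^2=TL\Delta/K\le L\Delta$, we obtain
\begin{equation}\label{eq:energy}
V+\frac{U^2}4\le5L\Delta+\frac{12T\sigma^2}{M\bar B}.
\end{equation}

If $\tau<T$, then $R^2<\norm{z^\tau-z^0}^2\le\frac T{4L^2}\sum_t(u^t)^2$. Markov's inequality gives $\mathbb P(\tau<T)\le TU^2/(4L^2R^2)$. On this event the output is $z^0$, and the index $\hat t$ is independent of the run. Therefore
\[
\E\norm{\nabla F(\hat z)}^2\le\frac VT+2L\Delta\,\mathbb P(\tau<T)\le\frac VT+\frac{TU^2}{2K^2}\le\frac1T\Big(V+\frac{U^2}4\Big).
\]
The lemma follows from \eqref{eq:energy} and $T\ge K/(12B)$.

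\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:adapt}}\label{app:main}
We first note that $B\ge4\Gamma_0/L$ implies
\begin{equation}\label{eq:G0}
\sum_{j=j_0}^{j_1-1}\sqrt{D_j}\le\sqrt{\Gamma_0}.
\end{equation}
This is clear if $\Gamma_0=\Gamma$. Otherwise $B\ge N$, so $j_0\ge\ell$ and the sum vanishes.

\emph{Part (i).} Choose
\[
B=\bar B=\up{\max\Big\{\frac{4\Gamma_0}L,\ \sigma\sqrt{\frac K{ML\Delta}}\Big\}}.
\]
Then \eqref{eq:cond} follows from \eqref{eq:G0}. We have $B\le1+8\Gamma_0/L+2\sigma\sqrt{K/(ML\Delta)}$ and $\sigma^2/(M\bar B)\le\sqrt{L\Delta\sigma^2/(MK)}$. Lemma~\ref{lem:descent} gives \eqref{eq:main1}.

\emph{Part (ii).} If $\sigma=0$, use part (i). Otherwise put $X=(\sigma^2K/(\bar L\Delta\sqrt M))^{2/3}$ and choose
\[
B=\up{\frac{8\Gamma_0+320\bar L\sqrt{2X/M}}L},\qquad\bar B=\max\big\{B,\up{\min\{X,K/12\}}\big\}.
\]
The second condition in \eqref{eq:cond} holds. Coupled levels exist only if $\bar B>B$, in which case $\bar B\le2X$. From $2^{j-1}<b_j\le2^j$,
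\[
\sum_{b_j<\bar B}b_j^{1/4}\le\frac{(2\bar B)^{1/4}}{2^{1/4}-1}\le6.3\,\bar B^{1/4}.
\]
Together with \eqref{eq:G0}, this gives $S^2\le2\Gamma_0+80\bar L\sqrt{2X/M}\le LB/4$. Lemma~\ref{lem:descent} now bounds the error by a constant times
\[
\frac{(L+\Gamma_0)\Delta}K+\frac{\bar L\Delta}K\sqrt{\frac XM}+\frac{\sigma^2}{MX}+\frac{\sigma^2}{MK}.
\]
Both middle terms equal $(\bar L\Delta\sigma/(MK))^{2/3}$, which proves \eqref{eq:main2}.

\emph{Corollary \ref{cor:adapt}.} Let $K'=\lfloor K/(2\ell+2)\rfloor\ge6N$. For $q=0,\dots,\ell$, run part (i) with budget $K'$, tuned for the constant sequence $2^qL$. Call its output $z_q$. Estimate $\nabla F(z_q)$ on $\lfloor K'/N\rfloor$ laps. The error $\varepsilon_q$ of this estimate satisfies $\E\norm{\varepsilon_q}^2\le2\sigma^2/(MK')$. Return the candidate with the smallest estimated gradient norm. By Lemma~\ref{lem:cost}, at most $K$ iterations are used.

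Let $D=\max_jD_j$ for a given profile. A profile for budget $K$ is also one for budget $K'$. Let $q^*$ be the smallest $q\le\ell$ with $2^qL\ge D$, and let $q^*=\ell$ if there is none. In the latter case, the run has a single level and its analysis does not use \eqref{eq:profile}. In both cases, \eqref{eq:main1} applies to $z_{q^*}$ with budget $K'$ and $\Gamma_0\le2\ell^2(L+D)$. The selection rule gives $\norm{\nabla F(\hat z)}\le\norm{\nabla F(z_{q^*})}+2\max_q\norm{\varepsilon_q}$. Hence
\[
\E\norm{\nabla F(\hat z)}^2\le2\,\E\norm{\nabla F(z_{q^*})}^2+\frac{16(\ell+1)\sigma^2}{MK'},
\]
which proves the claim.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
It suffices to force each of the three terms on a separate instance. We use the function of Carmon \emph{et al.} \cite{carmon}. It is $\bar f=\sum_{k=1}^n\varphi_k$ on $\R^n$, where
\[
\varphi_1=-\Psi(1)\Phi(x_1),\qquad\varphi_k=\Psi(-x_{k-1})\Phi(-x_k)-\Psi(x_{k-1})\Phi(x_k)\quad(k\ge2).
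\]
They prove the following facts. The smooth functions $\Psi,\Phi$ and their first two derivatives are bounded, and $\Psi$ vanishes on $(-\infty,\frac12]$. Moreover, $\bar f(0)-\inf\bar f\le12n$, and $\norm{\nabla\bar f(x)}>1$ whenever $x_n=0$.

Let $\bar f_{\rm o}$ and $\bar f_{\rm e}$ be the sums over odd and even $k$. Their Hessians are block diagonal, so both are $c_0$-smooth for a universal $c_0$. Given $n$ and $0<\nu\le L$, define $\kappa,s>0$ by $\kappa=\Delta/(12n)=\nu s^2/(6c_0)$. The function $F(x)=\kappa\bar f(x/s)$ satisfies Assumption~\ref{as:smooth}, and
\begin{equation}\label{eq:chain}
\norm{\nabla F(x)}^2>\frac{\kappa^2}{s^2}=\frac{\nu\Delta}{72c_0n}\qquad\text{whenever }x_n=0.
\end{equation}
Suppose that $x$ is supported on the first $q$ coordinates. Then only $\nabla\varphi_{q+1}(x)$ can be nonzero outside them, and only in coordinate $q+1$.

\emph{The discrepancy term.} Let $\nu=\min\{L,D_{\ell-1}/N\}$ and $n=2\lceil K/N\rceil+1\le5K/N$. Give the first $N_1=\lfloor N/2\rfloor$ agents the loss $\frac N{N_1}\kappa\bar f_{\rm o}(x/s)$. Give the others $\frac N{N-N_1}\kappa\bar f_{\rm e}(x/s)$. Gradients are exact.

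The average loss is $F$. Both weights are at most $3$, so $[f_i]\le\nu/2$ and $[h_i]\le\nu$. The instance admits the given profile, because $2^j\nu\le2^{j-\ell+1}D_{\ell-1}\le D_j$.

Consecutive terms $\varphi_k$ belong to different groups. One passage through a group therefore reveals at most one new coordinate. There are at most $2\lceil K/N\rceil=n-1$ passages, so $\hat z_n=0$. By \eqref{eq:chain}, the error is at least $\min\{NL,D_{\ell-1}\}\Delta/(360c_0K)$.

\emph{The smoothness term.} Take $f_i=F$ for all $i$, with exact gradients, $\nu=L$ and $n=2K+1$. Identical losses admit every profile. Each iteration reveals at most two coordinates, so \eqref{eq:chain} gives $\Omega(L\Delta/K)$.

\emph{The noise term.} Arjevani \emph{et al.} \cite{arjevani} prove the following for universal $c',c''>0$ and all $\epsilon\le c'\sqrt{L\Delta}$. There are an $L$-smooth function with gap at most $\Delta$ and an unbiased oracle with variance at most $\sigma^2$, on which every zero-respecting algorithm needs at least $c''L\Delta\sigma^2/\epsilon^4$ queries to reach $\E\norm{\nabla F}\le\epsilon$.

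Give this function and oracle to all agents. Counting the output as a query, the method makes at most $2MK+1$ queries. Take $\epsilon^2$ to be a small universal multiple of $\min\{L\Delta,\sqrt{L\Delta\sigma^2/(MK)}\}$. Then $\E\norm{\nabla F(\hat z)}>\epsilon$, and Jensen's inequality completes the proof.

\section{Proof of Theorem \ref{thm:random}}\label{app:random}
Put $\Lambda=10m\ln K$ and $\varrho=r/\sqrt N$. Since $R/\varrho=K^{3/2}\sqrt N\le K^2/\sqrt6$ and $K\ge12$, the ball $\mc X$ has a $\varrho$-net of size at most $(1+2R/\varrho)^m\le K^{2m}$. The unit sphere has a $\frac12$-net of size at most $5^m\le K^m$.

Fix points $x',y'$ of the first net, a direction $v$ of the second, and the positions of an arc $I$ of length $b=2^j$, $j<\ell$. The $N$ numbers $\langle v,\nabla h_i(x')-\nabla h_i(y')\rangle$ sum to zero and have modulus at most $a=H\norm{x'-y'}$. The agents in $I$ are a uniform sample without replacement. By Hoeffding's inequality for such samples \cite{hoeffding}, the sum over $I$ exceeds $a\sqrt{2b\Lambda}$ with probability at most $e^{-\Lambda}$.

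There are at most $K^{4m}\cdot K^m\cdot N\ell\le K^{7m}$ choices of $(x',y',v,I)$. With probability at least $1-K^{-3m}$, none of these events occurs. The norm of a vector is at most twice its largest inner product with the $\frac12$-net. Replacing arbitrary $x,y\in\mc X$ by their nearest net points therefore gives
\begin{align*}
\Big\lVert\sum_{i\in I}\big(\nabla h_i(x)-\nabla h_i(y)\big)\Big\rVert
&\le2H\sqrt{2b\Lambda}\,(\norm{x-y}+2\varrho)+2bH\varrho\\
&\le6H\sqrt{b\Lambda}\,(\norm{x-y}+r).
\end{align*}
The last step uses $2\varrho\le\sqrt2\,r$, $b\varrho\le\sqrt b\,r$ and $\Lambda\ge1$. This is the stated profile. Since $2^\ell<2N$,
\[
\Gamma=6H\sqrt\Lambda\Big(\sum_{j<\ell}2^{j/4}\Big)^2\le\frac{6H\sqrt{2N\Lambda}}{(2^{1/4}-1)^2}\le760H\sqrt{Nm\ln K}.
\]

Tune Algorithm~\ref{alg} for this sequence. Theorem~\ref{thm:main} applies to each permutation for which the sequence is a profile. For any other permutation, the algorithm still uses at most $K$ iterations and returns a point of $\mc X$. Thus $\norm{\nabla F(\hat z)}^2\le(\sqrt{2L\Delta}+LR)^2\le2K^2L\Delta$. These permutations contribute at most $2L\Delta/K$ to the expectation.

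\section{Proof of Theorem \ref{thm:design}}\label{app:design}
For a set $P$ of agents, write $h_P=\sum_{i\in P}h_i$. We first show that every $P$ with $|P|\ge2$ has a subset $P'$ of size $\lfloor|P|/2\rfloor$ such that
\begin{equation}\label{eq:split}
\Big[h_{P'}-\frac{|P'|}{|P|}h_P\Big]\le4W.
\end{equation}

Start with weights $x_i=\lfloor|P|/2\rfloor/|P|$ for $i\in P$. Run phases $n=2^{\ell-1},\dots,2,1$. At the start of phase $n$, at most $2n$ weights are fractional. This holds initially because $|P|\le2^\ell$.

In phase $n$, keep the integer weights fixed. Consider all values in $[0,1]$ of the remaining weights that preserve $\sum_ix_i$ and $\sum_ix_ic_{n-1,i}$. They form a nonempty polytope defined by $n$ linear equations within a cube. Move to a vertex of this polytope. A vertex has at most $n$ fractional coordinates, so the invariant is maintained.

The phase changes at most $2n$ weights, each by at most one. It preserves the weighted sum of the approximants of order $n-1$ in \eqref{eq:width}. Hence it changes $\sum_ix_ih_i$ by a function of seminorm at most $2nw_{n-1}$. For $n\ge2$, monotonicity gives $2nw_{n-1}\le4\sum_{n/2\le k<n}w_k$. The phase $n=1$ contributes at most $2w_0$. The total change is therefore at most $4W$.

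After the last phase, at most one weight is fractional. Since the sum of the weights is an integer, none is. The agents of weight one form a set $P'$ satisfying \eqref{eq:split}. Subtracting from $h_P$ shows that $P\setminus P'$ satisfies the same inequality.

Apply this split recursively, starting from all $N$ agents. We obtain a binary tree of depth at most $\ell$, and we order the agents as its leaves. Each child has at most $2/3$ of the agents of its parent, so
\[
[h_{\rm child}]\le\tfrac23[h_{\rm parent}]+4W.
\]
The sum at the root is zero. By induction, $[h_P]\le12W$ at every node $P$.

Every prefix of the order is a disjoint union of at most $\ell$ nodes, so its sum has seminorm at most $12\ell W$. Since $\sum_ih_i=0$, the sum over any arc is a difference of two prefix sums. Thus $[\sum_{i\in I}h_i]\le24\ell W$ for every arc $I$. The construction used only the vectors $c_{n,i}$, which completes the proof.

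\end{document}
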